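\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\TV}{\operatorname{TV}}

\begin{document}
\title{On the optimality of free deconvolution from noisy observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A large matrix is observed several times in additive Gaussian noise, and its spectrum is to be estimated.
We compare the methods of free probability with all other ways of using the observations.
We show that one free deconvolution estimator is optimal at every bounded spectrum, and for every family of linear spectral statistics at once:
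its risk is at most a constant times the local minimax risk at an arbitrarily slightly higher noise level.
For spectra without outliers we also show that $O(\log n)$ moments are asymptotically sufficient, with the same allowance on the noise, so that the moments method does not even lose a constant factor.
When the noise covers the range of the spectrum, we find the exact exponent of the minimax rate for every linear spectral statistic.
It is determined by how far the test function continues analytically, as measured by a harmonic measure.
The results hold for every stacking of the observations.
The most square stacking is known to be the best one for estimating moments, but it turns out to tolerate the least noise when channel capacity is estimated.
\end{abstract}

\section{Introduction}
The singular values of a matrix determine the capacity of a MIMO channel, the powers of the sources seen by an array, and the effective rank of a data set.
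In practice the matrix is only known through noisy measurements, and when it is large the noise deforms its whole spectrum.
Free deconvolution undoes this deformation, either through the moments~\cite{capacity,finitedim} or through the Stieltjes transform~\cite{dozier,vallet}.
These methods are designed to be unbiased or consistent, which leaves the following question open:

{\em Given $L$ noisy observations of an $n\times N$ matrix ${\bf D}$, how accurately can a given feature of its spectrum be estimated by any method, and does free deconvolution reach this accuracy?}

Ryan~\cite{ryan} studied a version of this question for the moments
\begin{equation} \label{momdef}
D_p=\mathrm{tr}\left(\left(\tfrac1N{\bf D}{\bf D}^H\right)^p\right),
\end{equation}
where $\mathrm{tr}$ is the normalized trace.
He stacked the observations into a block matrix, and applied unbiased moment estimators to it.
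He proved that the variance is least for the most square stacking, and that every stacking improves on averaging $L$ separate estimates.
A comparison with non-linear ways of combining the observations was left for future work.
We split this comparison into three questions:
\begin{enumerate}
\item Is there a feature of the spectrum for which some other method is much more accurate than free deconvolution?
\item Is information lost when only low order moments are kept?
\item Which accuracy can be reached for a given feature, and how does it depend on the stacking?
\end{enumerate}
We address them when $n$ and $N$ grow proportionally.

Earlier work gives bounds for particular losses.
Estimators which fit the limiting spectral distribution to the observed one appear in~\cite{elkaroui,ledoitwolf,lolas}, and upper bounds for free deconvolution are proved in~\cite{tarrago}.
Kong and Valiant~\cite{kong} bound the Wasserstein error of the moments method for covariance matrices.
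Th\'epaut and Verzelen~\cite{thepaut} give worst case upper and lower bounds for Schatten norms and for the vector of singular values in the additive model.
Lower bounds from spectra with matching moments have also been obtained in sketching~\cite{yang} and in quantum spectrum estimation~\cite{fanizza}.
To treat all losses, and to obtain exact exponents, one needs to know which perturbations of an arbitrary spectrum are invisible at a prescribed noise level.
This is the content of Proposition~\ref{prop:tv} below.

The work closest to that proposition is by Chen and Li~\cite{chenli}.
They show that if polynomials of degree $O(\log n)$ cannot distinguish a random matrix from the Gaussian orthogonal ensemble, then the two eigenvalue laws are close in total variation once noise is added.
Our proof has the same outline as theirs: part of the noise regularizes the spectrum, part is used for the coupling of Dyson Brownian motions from~\cite{beyy}, and the rest turns a small displacement into a total variation bound.
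Their coupling step uses rigidity and homogenization around the semicircle law.
We need unknown spectra, which may produce several bulks, cusps or a hard edge.
We therefore replace homogenization by a non-linear maximum principle, in the spirit of~\cite{constantin}.

Section~\ref{section:essentials} sets up the model and introduces the function which describes the effect of the noise.
The results are stated in Section~\ref{section:theorems}, and the estimator they refer to is defined in Section~\ref{section:estimator}.
Section~\ref{section:examples} compares the stackings in an example.
The proofs are in the appendices.

\section{Random matrix background essentials} \label{section:essentials}
Matrices are written in boldface, and $(\cdot)^H$ is the conjugate transpose.
The letter ${\bf X}$ is reserved for matrices with independent standard complex Gaussian entries.
We write $\C^+$ for the upper half plane, $\TV$ for the total variation distance, and $W_1$ for the Wasserstein distance.
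The Stieltjes transform of a finite signed measure $\nu$ is $g_\nu(z)=\int(z-x)^{-1}d\nu(x)$.

\subsection{The additive model}
We observe independent $n\times N$ matrices
\begin{equation} \label{model}
{\bf Y}_l={\bf D}+\sigma{\bf X}_l,\qquad 1\le l\le L,
\end{equation}
where $\sigma$ is known, and we call $t=\sigma^2/L$ the noise level.
We assume that $c_0\le n/N\le1$, and that the eigenvalues of $\frac1N{\bf D}{\bf D}^H$ lie in $K=[0,M]$.
Their empirical distribution is denoted $\mu_{\bf D}$.
The positive numbers $c_0,M,L,\sigma$ are fixed, and $n$ is large.

We consider two kinds of {\em formats} in which the observations can be combined:
\begin{itemize}
\item the {\em mean}, ${\bf Z}=\frac{1}{L\sqrt N}\sum_l{\bf Y}_l$;
\item the $L_1\times L_2$ {\em stacking}, where $L=L_1L_2$ and ${\bf Z}$ is $(NL)^{-1/2}$ times the $(nL_1)\times(NL_2)$ matrix with blocks ${\bf Y}_l$.
\end{itemize}
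After transposing if necessary, ${\bf Z}$ is $n_1\times n_2$ with $n_1\le n_2$, and
\begin{equation} \label{zmodel}
{\bf Z}={\bf A}+\sqrt{t/N}\,{\bf X}.
\end{equation}
Here the eigenvalues of ${\bf A}{\bf A}^H$ are those of $\frac1N{\bf D}{\bf D}^H$, together with $n_1-n$ zeros.
A {\em procedure} is a possibly randomized function of the eigenvalues of ${\bf Z}{\bf Z}^H$.

For the mean this is no restriction when the loss depends on ${\bf D}$ only through $\mu_{\bf D}$.
Indeed, the mean is sufficient for ${\bf D}$.
If its singular vectors are replaced by independent Haar distributed ones, the risk of a method at ${\bf D}$ is replaced by its average risk over the matrices ${\bf UDV}$ with ${\bf U},{\bf V}$ unitary.
Minimax lower bounds for the mean therefore apply to all functions of ${\bf Y}_1,\ldots,{\bf Y}_L$.

Eigenvalues are listed in increasing order.
If ${\bf A}{\bf A}^H$ has eigenvalues $a=(a_1,\ldots,a_{n_1})$, we denote by $P_t(a)$ the law of the eigenvalues of ${\bf Z}{\bf Z}^H$ in (\ref{zmodel}).
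For such a vector $a$, and for a probability measure $\mu$ on $K$, we put
\[
m_a=\frac1N\sum_i\delta_{a_i},\qquad m_\mu=\frac nN\mu+\frac{n_1-n}{N}\delta_0,\qquad q=\frac{n_2-n_1}{N}.
\]

\subsection{The part of the plane hidden by the noise}
For a positive measure $m$ on $[0,\infty)$ and $z\notin\supp m$, define
\begin{equation} \label{kappadef}
\alpha=\int\frac{dm(x)}{|z-x|^2},\quad
\beta=\int\frac{x\,dm(x)}{|z-x|^2},\quad
\gamma=\sqrt{|z|^2\alpha^2+q\alpha},\quad
\kappa_m(z)=\beta+\gamma.
\end{equation}
We write $\kappa_a$ and $\kappa_\mu$ when $m=m_a$ and $m=m_\mu$.
The set $\{t\kappa_m>1\}$ is the counterpart for our model of the region Biane~\cite{biane} associated with semicircular noise.
We will see that the observations determine $g_m$ to within $O(1/n)$ outside this set, and that they reveal essentially nothing else.

\begin{definition}
The measure $m$ is $(t,r)$-{\em covered} if $t\kappa_m(z)\ge1$ for all non-real $z$ with $\dist(z,\supp m)\le r$.
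\end{definition}

Informally, no eigenvalue of a covered spectrum stands out from the noise as an outlier.
We have $\kappa_m(z)\ge\int|z-x|^{-1}dm(x)$, so if $t>M/c_0$, all spectra in $K$ are covered, with a common $r$.
For the mean and any $t>0$, the same holds for all spectra whose multiplicities are at least a fixed fraction of $n$.

\subsection{Losses and risks}
Let $\F$ be a countable family of bounded real Borel functions on $K$, which may depend on $n$, and put
$\|\nu\|_\F=\sup_{f\in\F}|\int f\,d\nu|$.
A single function gives a moment, a power of a Schatten norm, or the capacity.
Larger families give for instance the Wasserstein and Kolmogorov distances.
The local minimax risk at noise level $t$ is
\[
\Risk_n(\F;\mu,\delta,t)=\inf_{(T_f)}\ \sup_{{\bf D}:\,W_1(\mu_{\bf D},\mu)\le\delta}\E_{{\bf D},t}\sup_{f\in\F}\Big|T_f-\int f\,d\mu_{\bf D}\Big|,
\]
where the infimum is over all procedures. For $\delta\ge M$ this is the global minimax risk.
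As in~\cite{donoho,polyanskiy}, we compare the risk with a modulus of continuity. Ours is
\[
\omega_n(\F;\mu,t,r)=\sup\Big\{\|\nu_1-\nu_2\|_\F:\ |g_{\nu_1}-g_{\nu_2}|\le\tfrac1n\text{ on }V(\mu,t,r)\Big\},
\]
where $\nu_1,\nu_2$ range over the probability measures on $K$, and
\[
V(\mu,t,r)=\{z\in\C:\ \dist(z,K)\ge r,\ t\kappa_\mu(z)\le1\}.
\]

\section{Statement of the main results} \label{section:theorems}
The results hold for each format.
We denote by $\widehat\mu$ the free deconvolution estimator of Section~\ref{section:estimator}.
It depends on none of $\F,\varepsilon,\delta,r$ below.

\begin{theorem} \label{thm:universal}
Let $\varepsilon,\delta>0$. There are $C$ and $n_0$ such that, for all $n\ge n_0$, all ${\bf D}$ and all $\F$,
\begin{equation} \label{universal}
\E_{{\bf D},t}\|\widehat\mu-\mu_{\bf D}\|_\F\le C\,\Risk_n\big(\F;\mu_{\bf D},\delta,(1+\varepsilon)t\big).
\end{equation}
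More precisely, let $0<t<t'<t''$. Then the following hold for $n\ge n_0$, with $C$ and $n_0$ independent of ${\bf D}$, $\mu$ and $\F$.
\begin{itemize}
\item[(i)] For every $r>0$, $\ \E_{{\bf D},t}\|\widehat\mu-\mu_{\bf D}\|_\F\le C\omega_n(\F;\mu_{\bf D},t',r)$.
\item[(ii)] For every $\delta>0$ there is an $r>0$ such that $\omega_n(\F;\mu,t',r)\le C\Risk_n(\F;\mu,\delta,t'')$ for all probability measures $\mu$ on $K$.
\end{itemize}
\end{theorem}

The competitor on the right of (\ref{universal}) may be tailored to the loss, and is told the spectrum to within $\delta$.
In return it faces slightly more noise, which corresponds to losing a small fraction of the observations.
The next result removes the constant $C$ for covered spectra, and applies to every decision problem.

\begin{theorem} \label{thm:sufficient}
Let $\varepsilon,r>0$. There is a constant $C$ with the following property.
For each $n,N$ there is a Markov kernel, not depending on ${\bf D}$, which takes the moments
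\[
\mathrm{tr}\big(({\bf Z}{\bf Z}^H)^p\big),\qquad 1\le p\le C\log n,
\]
observed at noise level $t$, and returns a vector whose law is within $o(1)$ in total variation of the law of all eigenvalues of ${\bf Z}{\bf Z}^H$ at noise level $(1+\varepsilon)t$.
The error is uniform over all ${\bf D}$ for which $m_{\mu_{\bf D}}$ is $(t,r)$-covered.
\end{theorem}

The unbiased estimator of (\ref{momdef}) in~\cite{ryan} is a non-zero multiple of the $p$-th observed moment, plus a polynomial in the lower ones.
The first $C\log n$ of these estimators can therefore replace the moments in Theorem~\ref{thm:sufficient}.
For any loss with values in $[0,1]$, however it is scaled with $n$, every procedure at level $(1+\varepsilon)t$ is thus matched to within $o(1)$ by one which sees only these estimators at level $t$.

We now turn to the rates, for which no change of the noise level is needed.
Let $N=N(n)$ with $n/N\to c$, fix $\mu$, and compute $\kappa_\mu$ with the limiting values of $n/N$, $n_1/N$ and $n_2/N$.
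Assume that
\begin{equation} \label{thick}
\liminf_{z\to K,\ z\notin K}t\kappa_\mu(z)>1.
\end{equation}
This holds for all $t>0$ if $\mu$ dominates a positive multiple of Lebesgue measure on $K$, and for all $\mu$ if $t>M/c$.
Let $h(z)$ be the probability that planar Brownian motion started at $z$ hits
\[
V_t=\{z\notin K:\ t\kappa_\mu(z)\le1\}
\]
before it hits $K$. Thus $h=0$ on $K$, $h=1$ on $V_t$, and $h$ is harmonic in between.
The {\em exponent} $b(f)$ is the supremum of those $b$ for which $\Risk_n(\{f\};\mu,\delta,t)=O(n^{-b})$ for some $\delta>0$.

\begin{theorem} \label{thm:exponent}
Assume (\ref{thick}). For every non-constant bounded Borel function $f$ on $K$,
\[
b(f)=\sup\big\{b\in(0,1]:\ f\text{ extends holomorphically to }\{h<b\}\big\},
\]
where $\sup\emptyset=0$. The estimator $\int f\,d\widehat\mu$ attains this exponent.
\end{theorem}

Moments thus have exponent $1$.
A function which is not analytic on $K$, such as $\sqrt x$, cannot be estimated at any polynomial rate.
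The capacity $\int\log(1+\rho x)\,d\mu_{\bf D}(x)$ at signal to noise ratio $\rho$ lies in between.
In the next statement, {\em averaging} stands for all methods which see only the singular values of each ${\bf Y}_l$ separately.

\begin{corollary} \label{cor:stacking}
Let $\mu\ne\delta_0$, and assume (\ref{thick}) for the formats and noise levels being compared.
The capacity has exponent $h(-1/\rho)$. This equals $1$ if and only if
\[
\sigma^2\le\sigma_*^2=L/\kappa_\mu(-1/\rho).
\]
Among the stackings of $L$ observations, $\sigma_*^2$ is a strictly increasing function of $cL_1+L_2$, so it is least for the most square stacking.
Averaging has the same exponents as a single observation.
\end{corollary}

The lower bounds and Theorem~\ref{thm:sufficient} rest on the following result, proved in Appendix~\ref{app:prop}.
The theorems and the corollary are deduced in Appendix~\ref{app:main}.

\begin{proposition} \label{prop:tv}
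Let $0<t_0<t$ and $r>0$. There are $\ell,C>0$ with the following property.
Let $a,a'\in K^{n_1}$, where $m_a$ is $(t_0,r)$-covered and $\max_i|a_i-a_i'|\le\ell$. Put
\[
\Delta=N\sup_{z\in\C^+,\ t_0\kappa_a(z)<1}|g_{m_a}(z)-g_{m_{a'}}(z)|+\Big(\frac1N\sum_i|a_i-a_i'|\Big)^{1/2}.
\]
Then $\TV(P_t(a),P_t(a'))\le C\Delta+o(1)$, uniformly in $a,a'$.
Moreover, for each $\Delta_0$ there is a $c_*>0$ such that $\TV(P_t(a),P_t(a'))\le1-c_*$ whenever $\Delta\le\Delta_0$ and $N$ is large.
\end{proposition}

\section{Formulation of the estimator} \label{section:estimator}
In this section and in Appendices~\ref{app:lemmas} and~\ref{app:prop}, $M$ is arbitrary, $m$ is a measure on $K$ with mass in $[c_0,C_0]$, $0\le q\le C_0$, and all noise levels are at most $T$.
Constants may depend on these bounds, but not otherwise on $m$ or $q$. Put
\[
\Phi_t(z)=(1+tg_m(z))\big(z+tzg_m(z)+tq\big),\qquad U_t(m)=\{z\in\C^+:\ t\kappa_m(z)<1\}.
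\]
The measure $m^t$ in the next lemma is the limiting spectrum of Dozier and Silverstein~\cite{dozier}, and its description through $\Phi_t$ is known, see~\cite{vallet}.
We include a proof, since we need the domain $U_t(m)$ and estimates which are uniform in $m$ and $q$.

\begin{lemma} \label{lem:flow}
The map $\Phi_t$ is a bijection from $U_t(m)$ onto $\C^+$.
There is a unique compactly supported measure $m^t$ on $[0,\infty)$, with the same mass as $m$, such that for $z\in U_t(m)$ and $w=\Phi_t(z)$,
\begin{equation} \label{flow}
g_{m^t}(w)=\frac{g_m(z)}{1+tg_m(z)},\qquad \kappa_{m^t}(w)=\frac{\kappa_m(z)}{1-t\kappa_m(z)}.
\end{equation}
\end{lemma}

For a signed measure on $[0,\infty)$, let $\|\nu\|$ be the supremum of $|\int\varphi\,d\nu|$ over all $\varphi$ whose derivatives of order $0,\ldots,k$ are bounded by $1$.

\begin{lemma} \label{lem:stable}
There is an absolute constant $k\ge3$ such that the following hold. The measures $m_1,m_2$ are assumed to have equal mass.
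\begin{itemize}
\item[(a)] If $x\sim P_t(a)$, then $\|\E m_x-m_a^t\|\le CN^{-2}$ and $\E\|m_x-m_a^t\|\le CN^{-1}$.
\item[(b)] $\|m_1^t-m_2^t\|\le C\sup_{U_t(m_1)}|g_{m_1}-g_{m_2}|$.
\item[(c)] Let $t'>t$ and $r>0$. If $\dist(z,K)\ge r$ and $t'\kappa_{m_1}(z)\le1$, then $|g_{m_1}(z)-g_{m_2}(z)|\le C\|m_1^t-m_2^t\|$, where $C$ also depends on $t,t',r$.
\end{itemize}
\end{lemma}

We fix such a $k$. Both lemmas are proved in Appendix~\ref{app:lemmas}.

\begin{definition}
Let $x$ be the eigenvalues of ${\bf Z}{\bf Z}^H$.
The {\em free deconvolution estimator} $\widehat\mu$ is any measurably chosen probability measure on $K$ which minimizes $\mu\mapsto\|m_x-m_\mu^t\|$ to within $1/n$.
\end{definition}

This is the fitting principle of~\cite{elkaroui,ledoitwolf,lolas}.
The norm is chosen weak enough that the true spectrum fits the data to within $O(1/n)$.

\section{An example} \label{section:examples}
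Let $n=N$, and let $\mu$ be uniform on $K=[0,1]$, so that (\ref{thick}) always holds.
With $v=\rho/(1+\rho)$, evaluating (\ref{kappadef}) gives
\[
\kappa_\mu(-1/\rho)=\log(1+\rho)-v+\rho\sqrt{(L_1-v)(L_2-v)}
\]
for the $L_1\times L_2$ stacking, and $\kappa_\mu(-1/\rho)=\log(1+\rho)$ for the mean.
Table~\ref{table} lists the resulting thresholds for $L=4$.
Above its threshold, no procedure in a given format estimates the capacity with exponent $1$.

\begin{table}[h]
\caption{The largest $\sigma^2$ for which the capacity has exponent $1$, for $L=4$.} \label{table}
\centering
\begin{tabular}{c|cccc}
$\rho$ & mean & $2\times2$ stacking & $1\times4$ stacking & averaging\\ \hline
$1$ & $5.77$ & $2.36$ & $2.64$ & $1.44$\\
$10$ & $1.67$ & $0.323$ & $0.589$ & $0.417$\\
$100$ & $0.867$ & $0.038$ & $0.191$ & $0.217$
\end{tabular}
\end{table}

For moments, \cite{ryan} ranks square stacking first, horizontal stacking second and averaging last.
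At $\rho=100$ this order is reversed.
The reason is that a square stacking adds many zero singular values to the signal.
The noise spreads them out, and they hide the region near the origin where $\log(1+\rho x)$ is singular.
Moments have no singularity, so there is no conflict with~\cite{ryan}.

\section{Conclusion and further work}
For the additive Gaussian model, the accuracy with which the spectrum can be estimated is governed by the Stieltjes transform on the set $\{t\kappa_\mu\le1\}$.
Free deconvolution recovers this function at rate $1/n$, and is therefore optimal for all the losses considered.
For covered spectra, logarithmically many moments carry the same information.

Theorems~\ref{thm:universal} and~\ref{thm:sufficient} compare two noise levels whose ratio is arbitrarily close to one.
We have not shown that they hold with $\varepsilon=0$, and Theorem~\ref{thm:sufficient} does not cover spectra with outliers.
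The proofs use that the noise can be added gradually.
Models with a multiplicative Gaussian factor, such as ${\bf D}{\bf X}_1+{\bf X}_2$, would need a different coupling.

\appendices

\section{The proofs of Lemma~\ref{lem:flow} and Lemma~\ref{lem:stable}} \label{app:lemmas}
In Appendices~\ref{app:lemmas} and~\ref{app:prop}, $c$ and $C$ denote positive constants which may change from line to line.

\subsection{Properties of $\kappa$}
Note that $\gamma$ is the Euclidean norm of the vector $(|z|\alpha,\sqrt{q\alpha})$. We will use the following facts.
\begin{itemize}
\item[(K1)] $\kappa_m(z)\ge\int|z-x|^{-1}dm(x)$, and $\kappa_m(z)\le C/|z|$ for large $|z|$. If $m_1\ge\theta m_2$ with $\theta\le1$, then $\kappa_{m_1}\ge\theta\kappa_{m_2}$.
\item[(K2)] At distance at least $r$ from the support, $\kappa_m$ is locally Lipschitz with a constant $C(r)$. On $\{\dist(z,K)\ge r\}$ it is uniformly continuous in $q$ and in $m$ (for the weak topology), uniformly in $z$.
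\item[(K3)] $\kappa_m(z+i\eta)\le2\kappa_m(z)$ for $z\in\C^+$ and $\eta>0$.
\item[(K4)] Let $z\notin K$ with $\im z\ge0$. Follow the circle about the origin counterclockwise from $z$ to $-|z|$, and then the real axis to $-\infty$. Then $\kappa_m$ decreases strictly along this path, unless $m$ is concentrated at $0$, in which case $\kappa_m(z)$ is a multiple of $1/|z|$.
\end{itemize}
(K1) and (K2) follow directly from (\ref{kappadef}).
For (K3), the shift decreases $\alpha$ and $\beta$, and increases $|z|\alpha$ by at most $\eta\alpha(z+i\eta)\le\int|z-x|^{-1}dm(x)$.
For (K4), the distances $|z-x|$ with $x>0$ increase along the arc.
At $z=-y$ put $v=y\alpha$, so that $\beta+v=\int(y+x)^{-1}dm(x)$.
Since $\alpha$ decreases in $y$, the derivative of $\kappa_m$ in $y$ is at most $\max(\beta',\beta'+v')<0$.

Write $g=g_m$, $\tilde g=g+q/z$ and $\tilde\alpha=\alpha+q/|z|^2$. Then
\[
g=\alpha\bar z-\beta,\quad \tilde g=\tilde\alpha\bar z-\beta,\quad \gamma^2=|z|^2\alpha\tilde\alpha,\quad \Phi_t=z(1+tg)(1+t\tilde g).
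\]
Multiplying out gives
\begin{equation} \label{imphi}
\frac{\im\Phi_t(z)}{\im z}=(1-t\beta)^2-t^2\gamma^2=(1-t\kappa_m)(1-t\kappa_m+2t\gamma).
\end{equation}
Hence a point $z\in\C^+$ lies in $U_t(m)$ if and only if $\im\Phi_\tau(z)>0$ for all $\tau\le t$.
In that case $\im\Phi_\tau(z)$ decreases on $[0,t]$.
By (K1) and (K4), $U_t(m)$ is connected.

\subsection{Adding the noise gradually}
Let ${\bf B}_\tau$ be a matrix of independent standard complex Brownian motions.
Let $s_i(\tau)$ be the singular values of ${\bf A}+{\bf B}_\tau/\sqrt N$, and $x_i=s_i^2$, so that $x(\tau)\sim P_\tau(a)$.
This is a Markov process.
Let $(\lambda_j)$ be the list consisting of the $s_i$, the $-s_i$, and $n_2-n_1$ zeros.
For $\tau>0$ the $s_i$ are distinct and positive, and
\begin{equation} \label{sde}
ds_i=\frac{dB_i}{\sqrt{2N}}+\frac1{2N}\sum_{j:\,\lambda_j\ne s_i}\frac{d\tau}{s_i-\lambda_j},
\end{equation}
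where the $B_i$ are independent real Brownian motions~\cite{konig}.
This equation has a unique strong solution from every ordered non-negative initial vector~\cite{demni}.

The standard bound on the norm of a Gaussian matrix gives a constant $R$ such that $\max_ix_i(\tau)>R$ has probability at most $Ce^{-cN}$.
When estimating $\|\cdot\|$, we may therefore multiply the test functions by a fixed smooth cutoff, equal to $1$ on $[0,R]$ and to $0$ beyond $R+1$.
This causes an exponentially small error in expectation.

For $w\in\C^+$ put $Q=1+|w|+1/\im w$.
We write $Q^{O(1)}$ for a quantity bounded in modulus by $CQ^j$, with $j$ an absolute constant.
Two standard facts turn pointwise bounds into bounds on $\|\cdot\|$, after the cutoff.
\begin{itemize}
\item[(N1)] If $|g_\nu(w)|\le\epsilon Q^j$ on $\C^+$ and $k\ge j+1$, then $\|\nu\|\le C\epsilon$. This follows from the Helffer--Sj\"ostrand formula, see~\cite[Section 5.5]{agz}.
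\item[(N2)] If $\nu$ is random and $\E|\int\varphi\,d\nu|^2\le\epsilon^2\|\varphi\|_{C^2}^2$ for all $\varphi$ vanishing beyond $R+1$, then $\E\|\nu\|\le C\epsilon$. To see this, extend a test function from $[0,R+1]$ to a periodic $C^3$ function, and expand it in a Fourier series. Its coefficients satisfy $\sum_j(1+|j|)^6|c_j|^2\le C$, so the Cauchy--Schwarz inequality gives $\E\|\nu\|^2\le C\epsilon^2\sum_j(1+|j|)^{4-6}$.
\end{itemize}

The singular values are a $1$-Lipschitz function of the matrix in the Frobenius norm.
The Gaussian Poincar\'e inequality therefore gives
\begin{equation} \label{poincare}
\operatorname{Var}\int\varphi\,dm_{x(\tau)}\le CN^{-2}\sup_{s}\Big|\frac{d}{ds}\varphi(s^2)\Big|^2.
\end{equation}
By It\^o's formula, the drift of $\sum_i\varphi(x_i)$ is
\[
q\sum_i\varphi'(x_i)+\frac1N\sum_{i,j}\frac{x_i\varphi'(x_i)-x_j\varphi'(x_j)}{x_i-x_j},
\]
where the terms with $i=j$ are read as derivatives.
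Taking $\varphi(x)=(w-x)^{-1}$, we find that $G_\tau(w)=\E g_{m_{x(\tau)}}(w)$ satisfies
\begin{equation} \label{pde}
\partial_\tau G=-\partial_w(qG+wG^2)+e,\qquad e=-\partial_w\big(w\,\E(g_{m_{x(\tau)}}-G)^2\big).
\end{equation}
By (\ref{poincare}) and Cauchy's estimate, $e=N^{-2}Q^{O(1)}$.

Fix $w\in\C^+$, and solve
\[
\dot w_\tau=q+2w_\tau y_\tau,\qquad y_\tau=G_\tau(w_\tau),
\]
backwards from $w_t=w$.
We have $\im(wG_\tau(w))\le0$ and $|wG_\tau(w)|\le C(1+1/\im w)$ on $\C^+$.
The solution therefore exists on $[0,t]$, with $\im w_\tau\ge\im w$ and $|w_\tau|\le CQ$.
It follows that $cQ^{-3}\le|\im y_\tau|\le|y_\tau|\le CQ$.
By (\ref{pde}), $\dot y=-y^2+e$, and $H=qy+wy^2$ satisfies $\dot H=(q+2wy)e$ along the solution.
Put $z=w_0$. Since $w_\tau=H_\tau/y_\tau^2-q/y_\tau$, we obtain
\begin{equation} \label{char}
\frac1{y_\tau}=\frac1{g_{m_a}(z)}+\tau+N^{-2}Q^{O(1)},\qquad w_\tau=\Phi_\tau(z)+N^{-2}Q^{O(1)}
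\end{equation}
for $\tau\le t$, where $\Phi_\tau$ is formed from $m_a$.

\subsection{The proof of Lemma~\ref{lem:flow}}
Choose dimensions tending to infinity and vectors $a$ such that $m_a\to m$ and $(n_2-n_1)/N\to q$.
Let $m^t$ be a subsequential limit of $\E m_{x(t)}$. It is supported in $[0,R]$.
For fixed $w$, the points $z$ in (\ref{char}) stay in a compact subset of $\C^+$.
Any limit point $z$ satisfies $\Phi_t(z)=w$, the first identity in (\ref{flow}), and $\im\Phi_\tau(z)\ge\im w$ for $\tau\le t$.
In particular $z\in U_t(m)$.
A direct computation gives $g_{m^t}(w)+q/w=\tilde g/(1+t\tilde g)$, and therefore
\begin{equation} \label{inverse}
z=w\big(1-tg_{m^t}(w)\big)\big(1-tg_{m^t}(w)-tq/w\big).
\end{equation}
Thus (\ref{inverse}) is a holomorphic right inverse of $\Phi_t:U_t(m)\to\C^+$.
Since $U_t(m)$ is connected, it is also a left inverse, by the identity theorem.
This proves bijectivity, the first identity in (\ref{flow}) on all of $U_t(m)$, and uniqueness.

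Let $\beta^t,\gamma^t$ be the quantities (\ref{kappadef}) for $m^t$ at $w$.
Taking imaginary parts of $g/(1+tg)$, of $\tilde g/(1+t\tilde g)$, and of $wg_{m^t}(w)=zg(1+t\tilde g)$ gives
\[
\gamma^t=\gamma\,\frac{\im z}{\im w},\qquad \beta^t=\big(\beta(1-t\beta)+t\gamma^2\big)\frac{\im z}{\im w}.
\]
Their sum is $\kappa_m(1-t\beta+t\gamma)\im z/\im w$, and (\ref{imphi}) gives the second identity in (\ref{flow}).

\subsection{The proof of Lemma~\ref{lem:stable}}
(a) Suppose that the errors in (\ref{char}) are at most $\frac12\im w$.
Then $z\in U_t(m_a)$, and comparing (\ref{char}) with (\ref{flow}) gives $G_t(w)-g_{m_a^t}(w)=N^{-2}Q^{O(1)}$.
Otherwise $N^2\le Q^{O(1)}$, and the same bound holds because both transforms are at most $CQ$.
The first claim follows from (N1). The second then follows from (\ref{poincare}) and (N2).

(b) Let $\epsilon$ be the supremum, and let $\Phi^{(1)},\Phi^{(2)}$ be the maps formed from $m_1,m_2$.
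Given $w$, take $z\in U_t(m_1)$ with $\Phi_t^{(1)}(z)=w$.
Then $\im z\ge\im w$, and $z=Q^{O(1)}$ by (\ref{inverse}).
Hence $\Phi^{(1)}_\tau(z)-\Phi^{(2)}_\tau(z)=\epsilon Q^{O(1)}$ for $\tau\le t$.
If these differences are at most $\frac12\im w$, then $z\in U_t(m_2)$, and (\ref{flow}) applies to both measures.
It shows first that $(1+tg_{m_i}(z))^{-1}=1-tg_{m_i^t}(\Phi_t^{(i)}(z))$ is at most $CQ$, and then that $g_{m_1^t}(w)-g_{m_2^t}(w)=\epsilon Q^{O(1)}$.
In the other case this bound is trivial, as in (a). Now apply (N1).
The constant $k$ is chosen larger than the absolute exponents which occurred in (a) and (b).

(c) Let $\epsilon=\|m_1^t-m_2^t\|$, and let $z_0$ satisfy the hypotheses.
By (K1) and the maximum principle, we may assume that $|z_0|\le C$.
By (K2) there is a disc of radius $c$ about $z_0$ on which $\dist(z,K)\ge r/2$ and $1-t\kappa_{m_1}(z)\ge c$.

Let $z\in\C^+$ lie in this disc, and put $w=\Phi_t^{(1)}(z)$.
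Then $|w|\le C$, and $\im w\ge c\im z$ by (\ref{imphi}).
Let $z'\in U_t(m_2)$ solve $\Phi_t^{(2)}(z')=w$, so that $\im z'\ge\im w$.
The definition of the norm gives $|g_{m_1^t}(w)-g_{m_2^t}(w)|\le C\epsilon(\im z)^{-k-1}$.
This bounds $|z-z'|$ through (\ref{inverse}), and it also bounds
\[
g_{m_1}(z)-g_{m_2}(z')=\big(g_{m_1^t}(w)-g_{m_2^t}(w)\big)\big(1+tg_{m_1}(z)\big)\big(1+tg_{m_2}(z')\big).
\]
We conclude that $|g_{m_1}(z)-g_{m_2}(z)|\le C\epsilon|\im z|^{-j}$ for some fixed $j$.
By symmetry this holds at all non-real points of the disc.
The function $\log|g_{m_1}-g_{m_2}|$ is subharmonic there, and $\log|\im z|$ is integrable.
Averaging over the disc proves the claim at $z_0$.

\section{The proof of Proposition~\ref{prop:tv}} \label{app:prop}
We first show that, when noise is added to a covered spectrum, every eigenvalue has many close neighbours.
Put $\eta_N=N^{-1/(4k)}$, and write $\dist(w,x)=\min_i|w-x_i|$.

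\begin{lemma} \label{lem:regular}
Given $t_0,r>0$, there is a $c_1>0$ with the following property.
Call $x$ {\em regular} if $\max_ix_i\le R$ and
\begin{equation} \label{regular}
\kappa_x(w)\ge c_1\big(\dist(w,x)+\eta_N\big)^{-1/3}\quad\text{for all non-real $w$ with }\dist(w,x)\le c_1.
\end{equation}
If $m_a$ is $(t_0,r)$-covered and $t_0\le\tau\le T$, then $x\sim P_\tau(a)$ is regular with probability $1-o(1)$, uniformly in $a$ and $\tau$.
\end{lemma}

\begin{IEEEproof}
Put $m=m_a$ and $U=\{z\notin\supp m:\tau\kappa_m(z)<1\}$.
This open set has distance at least $r$ from $\supp m$.
By Lemma~\ref{lem:flow} and symmetry, $\Phi_\tau$ is injective on the non-real points of $U$.
It is an open map and is real on the real axis, so it is injective on all of $U$.
On $U$ we have $|1+\tau g_m|\ge1-\tau\beta-\tau|z|\alpha>0$.
Hence (\ref{flow}) continues $g_{m^\tau}$ holomorphically to $\Phi_\tau(U)$, and $\Phi_\tau(U)$ does not meet $\supp m^\tau$.

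Let $w=\Phi_\tau(z)\in\C^+$ with $z\in U$, and put $\epsilon=1-\tau\kappa_m(z)$.
By (K2), $U$ contains the disc of radius $c\epsilon$ about $z$.
The Schwarz--Pick lemma, applied to $\Phi_\tau^{-1}:\C^+\to\C^+$, gives $|\Phi_\tau'(z)|\ge\im w/\im z$, which is at least $\epsilon^2$ by (\ref{imphi}).
Koebe's one-quarter theorem now shows that $\dist(w,\supp m^\tau)\ge c\epsilon^3$.
If this distance is below a small constant, then $\epsilon\le\frac12$, and (\ref{flow}) gives
\begin{equation} \label{koebe}
\kappa_{m^\tau}(w)\ge\frac1{2\tau\epsilon}\ge c\,\dist(w,\supp m^\tau)^{-1/3}.
\end{equation}

Outliers are excluded by the argument of~\cite{haagerup}.
Take $0\le\varphi\le1$ which vanishes on $\supp m^\tau$, equals $1$ at distance at least $\eta_N$ from it, and has $\|\varphi\|_{C^k}\le C\eta_N^{-k}$.
Lemma~\ref{lem:stable}(a) gives $\E\sum_i\varphi(x_i)\le CN^{-3/4}$.
So with probability $1-o(1)$, all $x_i$ are at most $R$ and within $\eta_N$ of $\supp m^\tau$, and moreover $\|m_x-m^\tau\|\le N^{-1/2}$.

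On this event, let $w\in\C^+$ be close to $x$.
At the point $w+i\eta_N$, the values of $\alpha$ and $\beta$ for $m_x$ and for $m^\tau$ differ by at most $C\eta_N^{-k-2}N^{-1/2}=o(1)$.
By (K3) and (\ref{koebe}),
\[
2\kappa_x(w)\ge\kappa_{m^\tau}(w+i\eta_N)-o(1)\ge c\big(\dist(w,x)+2\eta_N\big)^{-1/3}-o(1).
\]
This gives (\ref{regular}) for a small enough $c_1$.
\end{IEEEproof}

We now prove the proposition in four steps. Put $t_1=(t_0+t)/2$ and $I=[t_0,t_1]$.

{\em 1) The coupling.}
Solve (\ref{sde}) from $(\sqrt{a_i})$ and from $(\sqrt{a_i'})$ with the same Brownian motions, and mark the second solution by primes.
Put $u_j=\lambda_j-\lambda_j'$. For the $n_2-n_1$ zeros we have $u_j=0$, and for the other indices
\begin{equation} \label{parabolic}
\dot u_i=-\frac1{2N}\sum_{j\ne i}\frac{u_i-u_j}{(\lambda_i-\lambda_j)(\lambda_i'-\lambda_j')},\qquad\tau>0.
\end{equation}
The two lists are ordered in the same way, so the denominators are positive.
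Hence $\sum_ju_j^2$ and $\psi=\max_ju_j=\max_j|u_j|$ are both non-increasing.
At time $0$ we have $\sum_ju_j^2\le2\sum_i|a_i-a_i'|\le2N\Delta^2$ and $\psi\le\sqrt\ell$. We take $\ell\le1$.

{\em 2) Smooth statistics stay close.}
Put $\xi_\tau=N\|m_{x(\tau)}-m_{x'(\tau)}\|$. We claim that
\begin{equation} \label{xi}
\E\xi_\tau\le C\Delta+C/N,\qquad\tau\in I.
\end{equation}
Since $U_\tau(m_a)\subset U_{t_0}(m_a)$, Lemma~\ref{lem:stable}(a) and (b) give this bound for $N\|\E m_{x(\tau)}-\E m_{x'(\tau)}\|$.

For the fluctuations, let $\varphi$ vanish beyond $R+1$, and put $F(s)=\sum_i\varphi(s_i^2)$.
As a function of the underlying matrix, $F$ equals $\frac12\mathrm{Tr}\,\varphi({\bf H}^2)$ up to a constant, where ${\bf H}$ is the Hermitian dilation of the matrix.
A Lipschitz function of a Hermitian matrix is Lipschitz in the Frobenius norm, with the same constant.
The gradient of $F$ is therefore $C\|\varphi\|_{C^2}$-Lipschitz.
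This property is kept when we average over an added Gaussian matrix and restrict to diagonal matrices.
It thus holds for $F_v(s)=\E[F(s(v))\mid s(0)=s]$.
It\^o's formula for the martingale $F_{\tau-v}(s(v))$ gives
\[
F(s(\tau))-\E F(s(\tau))=\frac1{\sqrt{2N}}\int_0^\tau\nabla F_{\tau-v}(s(v))\cdot dB(v).
\]
Subtracting the same identity for $s'$ and using step 1, we get
\[
\operatorname{Var}\big(F(s(\tau))-F(s'(\tau))\big)\le\frac{C\|\varphi\|_{C^2}^2}{N}\int_0^\tau\E|s(v)-s'(v)|^2dv\le C\Delta^2\|\varphi\|_{C^2}^2.
\]
Now (N2) proves (\ref{xi}).

{\em 3) Each singular value becomes close.}
Let $\bar\xi=1/N+|I|^{-1}\int_I\xi_\tau\,d\tau$.
Let $\mathcal E$ be the event that $x(\tau)$ is regular for at least three quarters of the times in $I$.
By Lemma~\ref{lem:regular} and Markov's inequality, $\mathcal E$ has probability $1-o(1)$.
We claim that, for a suitable constant $C_1$,
\begin{equation} \label{close}
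\psi(t_1)\le C_1\bar\xi/N\quad\text{on }\mathcal E.
\end{equation}

The function $\psi$ is Lipschitz on $I$.
At almost every time where $\psi>0$, there is an index $i$ with $u_i=\psi$ and $\dot u_i=\dot\psi$.
Consider such a time at which $x(\tau)$ is regular. For a small $\eta\ge\max(\psi,\eta_N)$, put
\[
\chi(y)=\frac1{(y-\lambda_i)^2+\eta^2},\qquad \chi_j=\int_0^1\chi(\lambda_j-vu_j)\,dv.
\]
Since $|u_j|\le\eta$, the numbers $\chi_j$ and $\chi(\lambda_j)$ agree to within a factor $3$, and
$(\lambda_i-\lambda_j)(\lambda_i'-\lambda_j')\le2/\chi(\lambda_j)$.
All numerators in (\ref{parabolic}) are non-negative, so
\begin{equation} \label{maxprinciple}
-12\dot\psi\ge\frac\psi N\sum_j\chi_j-\frac1N\sum_j\chi_ju_j.
\end{equation}
Put $\zeta=|\lambda_i|+i\eta$ and $w=\zeta^2$. Then $w\in\C^+$ and $\dist(w,x)\le C\eta$.
For $y\ge0$ we have
\[
\frac1{|\zeta-y|^2}=\frac{|\zeta+y|^2}{|w-y^2|^2}\ge\frac{|w|+y^2}{|w-y^2|^2}.
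\]
The list $(\lambda_j)$ is symmetric. Summing over its non-negative entries and using (\ref{regular}) gives
\[
\frac3N\sum_j\chi_j\ge|w|\tilde\alpha+\beta\ge\kappa_x(w)\ge c\eta^{-1/3},
\]
where $\tilde\alpha,\beta$ are computed for $m_x$ at $w$.

The last term in (\ref{maxprinciple}) is a difference of smooth statistics.
Indeed, let $J(y)=\eta^{-1}\arctan((y-\lambda_i)/\eta)$, so that $\chi_ju_j=J(\lambda_j)-J(\lambda_j')$.
The term then equals $\int\varphi\,d(m_x-m_{x'})$, where $\varphi(y)=J(\sqrt y)+J(-\sqrt y)$.
We have $\varphi'(y)=2\lambda_i/|w-y|^2$ and $|w-y|\ge\eta^2$ for $y\ge0$, so $\|\varphi\|_{C^k}\le C\eta^{-2k-2}$.
Therefore
\begin{equation} \label{ode}
-\dot\psi\ge c\psi\eta^{-1/3}-C\eta^{-2k-2}\xi_\tau/N.
\end{equation}

Suppose that $\mathcal E$ occurs and (\ref{close}) fails. Then $\psi>C_1\bar\xi/N$ on all of $I$. Choose
\[
\eta=\eta(\psi)=\max\Big\{\psi,\ \eta_N,\ \big(\bar\xi/(N\psi)\big)^{1/(2k+2)}\Big\}.
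\]
This is as small as we like if $\ell$ is small and $C_1,N$ are large.
For at least half of the times in $I$, $x(\tau)$ is regular and $\xi_\tau\le4\bar\xi$.
At these times the last term in (\ref{ode}) is at most $4C\psi$, so that $-\dot\psi\ge\frac c2\psi\eta^{-1/3}$.
At all other times $\dot\psi\le0$. Using $\bar\xi\ge1/N$, we obtain
\[
\frac{c|I|}4\le\int_{C_1\bar\xi/N}^{\sqrt\ell}\eta(\psi)^{1/3}\frac{d\psi}\psi
\le3\ell^{1/6}+2\eta_N^{1/3}\log N+(6k+6)C_1^{-1/(6k+6)}.
\]
This is false if $\ell$ is a small enough constant, $C_1$ a large enough constant, and $N$ is large. This proves (\ref{close}).

{\em 4) Total variation.}
By the Markov property, $P_t(a)=\E P_{t-t_1}(x(t_1))$, and likewise for $a'$.
On $\mathcal E$, the diagonal matrices with entries $s(t_1)$ and $s'(t_1)$ are at Frobenius distance at most $C\bar\xi/\sqrt N$.
Add Gaussian noise of variance $(t-t_1)/N$ to each entry.
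The two resulting Gaussian laws are at total variation distance at most $\operatorname{erf}(C\bar\xi)$, and passing to eigenvalues does not increase this distance. By convexity,
\[
1-\TV(P_t(a),P_t(a'))\ge\E\big[1_{\mathcal E}\big(1-\operatorname{erf}(C\bar\xi)\big)\big].
\]
By (\ref{xi}), $\E\bar\xi\le C\Delta+C/N$.
The first claim of the proposition follows from $\operatorname{erf}(y)\le2y$.
The second follows because the event $\mathcal E\cap\{\bar\xi\le4\E\bar\xi\}$ has probability at least $\frac12$ for large $N$.

\section{The proofs of the main results} \label{app:main}

\subsection{The proof of Theorem~\ref{thm:universal}}
It is enough to prove (i) and (ii).

(i) By the definition of $\widehat\mu$,
\[
\|m_{\widehat\mu}^t-m_{\mu_{\bf D}}^t\|\le2\|m_x-m_{\mu_{\bf D}}^t\|+1/n.
\]
Lemma~\ref{lem:stable}(a) and (c) then give a random variable $\xi\ge1$ with $\E\xi\le C$, such that $|g_{\widehat\mu}-g_{\mu_{\bf D}}|\le\xi/n$ on $V(\mu_{\bf D},t',r)$.
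The probability measures $\nu_1=\mu_{\bf D}+(\widehat\mu-\mu_{\bf D})/\xi$ and $\nu_2=\mu_{\bf D}$ are admissible in the definition of $\omega_n$.
Hence $\|\widehat\mu-\mu_{\bf D}\|_\F\le\xi\,\omega_n(\F;\mu_{\bf D},t',r)$, and we take expectations.

(ii) Fix $t_0\in(t',t'')$, and then $\theta>0$ with $(1-2\theta)t_0>t'$ and $2\theta M<\delta$.
Let $\nu_0$ be the uniform distribution on $K$. Choose $r$ so small that
\begin{equation} \label{rchoice}
t_0c_0\theta\int\frac{d\nu_0(x)}{|z-x|+r}\ge2\quad\text{whenever }\dist(z,K)\le r.
\end{equation}
Let $\ell$ be given by Proposition~\ref{prop:tv} for $t_0,t'',r$, and choose $0<\theta'\le\theta$ with $M\theta'/\theta\le\ell$.
Given a pair $\nu_1,\nu_2$ which is admissible for $\omega_n(\F;\mu,t',r)$, put
\[
\mu_i=(1-\theta-\theta')\mu+\theta\nu_0+\theta'\nu_i,\qquad i=1,2.
\]
For $y\in(0,1)$, let $\mu_{i,y}$ be the empirical distribution of the quantiles of $\mu_i$ at the levels $(j-y)/n$, $1\le j\le n$.
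Let $a^{(i)}$ consist of these quantiles and $n_1-n$ zeros.
The distribution functions of $\mu_{i,y}$ and $\mu_i$ differ by at most $1/n$.
The following therefore hold for large $n$, uniformly in $y,\mu,\nu_1,\nu_2$.
\begin{itemize}
\item $W_1(\mu_{i,y},\mu)\le2\theta M+M/n\le\delta$.
\item By (K1) and (\ref{rchoice}), $t_0\kappa_{a^{(1)}}(z)\ge1$ at all non-real $z$ with $\dist(z,K)\le r$. In particular $m_{a^{(1)}}$ is $(t_0,r)$-covered.
\item If $z\in\C^+$ and $t_0\kappa_{a^{(1)}}(z)<1$, then $\dist(z,K)>r$. By (K1) and (K2), $(1-2\theta)\kappa_\mu(z)\le1/t_0+o(1)$, so $z\in V(\mu,t',r)$. Hence $|g_{\mu_{1,y}}(z)-g_{\mu_{2,y}}(z)|\le C/n$, which shows that $\Delta\le C$.
\item The distribution functions of $\mu_1$ and $\mu_2$ differ by at most $\theta'$, and both increase at rate at least $\theta/M$ on $K$. Hence $\max_j|a_j^{(1)}-a_j^{(2)}|\le M\theta'/\theta\le\ell$.
\end{itemize}
Proposition~\ref{prop:tv} gives $\TV(P_{t''}(a^{(1)}),P_{t''}(a^{(2)}))\le1-c_*$.
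By Le Cam's two point inequality,
\begin{equation} \label{lecam}
\Risk_n(\F;\mu,\delta,t'')\ge\frac{c_*}2\Big|\int f\,d(\mu_{1,y}-\mu_{2,y})\Big|
\end{equation}
for every $f\in\F$ and every $y$.
Since $\int_0^1\mu_{i,y}\,dy=\mu_i$, integrating over $y$ gives the lower bound $\frac12c_*\theta'|\int f\,d(\nu_1-\nu_2)|$.
Taking the supremum over $f,\nu_1,\nu_2$ proves (ii).

\subsection{The proof of Theorem~\ref{thm:sufficient}}
By Lemma~\ref{lem:regular}, the eigenvalues $x$ observed at level $t$ are regular with probability $1-o(1)$.
The set of regular vectors does not depend on ${\bf D}$.
We claim that, if $C$ is large enough,
\begin{equation} \label{claim}
\TV(P_{\varepsilon t}(x),P_{\varepsilon t}(x'))=o(1),
\end{equation}
uniformly over all regular $x,x'$ whose moments up to order $p_n=\lfloor C\log n\rfloor$ agree to within $e^{-n}$.

This proves the theorem. Fix a sequence which is dense in the set of regular vectors.
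The kernel selects the first $x'$ in the sequence whose moments are within $e^{-n}$ of the observed ones, and returns a sample from $P_{\varepsilon t}(x')$.
If there is no such $x'$, it returns $0$.
Since $P_{(1+\varepsilon)t}(a)=\E P_{\varepsilon t}(x)$, the conclusion follows from (\ref{claim}).

To prove (\ref{claim}), we apply Proposition~\ref{prop:tv} on the interval $[0,R]$, with noise levels $t_0=\varepsilon t/2$ and $\varepsilon t$.
By (\ref{regular}), there is a constant $r_1>0$ such that $m_x$ is $(t_0,r_1)$-covered for large $N$.
Let $\ell$ be the corresponding constant in the proposition, and put $r_2=\min(r_1,\ell/8,1)$.
We check the remaining hypotheses in four steps.

{\em 1)} Since $p_n\to\infty$, the Weierstrass approximation theorem gives $\frac1N\sum_i|x_i-x_i'|=o(1)$.

{\em 2)} For each fixed $v>0$, a regular $x$ has a fixed positive fraction of its entries within $v$ of any given $x_i$.
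Indeed, for small $\eta\ge\eta_N$, (\ref{regular}) and the bound $\kappa\le C(1+\alpha)$ give
\[
c_1(2\eta)^{-1/3}\le\kappa_x(x_i+i\eta)\le C\big(1+v^{-2}+\eta^{-2}m_x([x_i-v,x_i+v])\big),
\]
and we take for $\eta$ a small constant depending on $v$.
Together with step 1, this shows that the sets $\{x_i\}$ and $\{x_i'\}$ are at Hausdorff distance $o(1)$.

{\em 3)} We have $N|g_{m_x}(z)-g_{m_{x'}}(z)|=o(1)$, uniformly for $\dist(z,x)\ge r_2$.
By the maximum principle we may assume that $|z|\le R+1$.
Put $R_1=2R+1$. For $y\in[0,R]$ with $y\ne z$,
\[
\frac1{z-y}=\frac{\bar z-y}{R_1^2}\sum_{j\ge0}\Big(1-\frac{|z-y|^2}{R_1^2}\Big)^j.
\]
Keep the terms of degree at most $p_n$ in $y$.
By step 2, all entries of $x$ and $x'$ have distance at least $r_2/2$ from $z$.
The truncation error at these points is therefore $O(n^{-2})$ if $C$ is large.
The coefficients of the truncated series are bounded by a power of $n$, and the moments agree to within $e^{-n}$.
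This proves the bound. Together with step 1, it gives $\Delta=o(1)$.

{\em 4)} We have $\max_i|x_i-x_i'|\le\ell$ for large $N$.
Suppose that $x_i'-x_i>\ell$, and let $y$ be the midpoint of $x_i$ and $x_i'$.
Then $x$ has more entries below $y$ than $x'$ has.
If $\dist(y,x)\ge r_2$, integrate $N(g_{m_x}-g_{m_{x'}})$ around the rectangle with corners $-1\pm i$ and $y\pm i$.
By step 3 the two counts differ by $o(1)$, a contradiction.
If $\dist(y,x)<r_2$, step 2 shows that a fixed positive fraction of the $x_j$ lie within $\ell/4$ of $y$.
These have $j>i$, so $x_j'-x_j\ge\ell/4$, which contradicts step 1.
The case $x_i-x_i'>\ell$ is the same with the inequalities reversed.

Proposition~\ref{prop:tv} now gives (\ref{claim}).

\subsection{The proof of Theorem~\ref{thm:exponent}}
The argument follows the proof of the Bernstein--Walsh theorem. For the potential theory used, see~\cite{ransford,garnett}.

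For $\tau$ near $t$, (\ref{thick}) shows that $V_\tau$ has distance at least some $r_0>0$ from $K$.
By (K1) and (K4), $V_\tau$ is connected and contains a neighbourhood of infinity.
The function $h_\tau$, defined as $h$ with $V_\tau$ in place of $V_t$, is therefore continuous.
By the maximum principle, $\{h_\tau<b\}$ is connected and simply connected for $0<b\le1$.

We also have $h_\tau\to h$ monotonically as $\tau\to t$ from either side.
For $\tau\uparrow t$, this holds because the Brownian path stopped on $K$ is compact and $\bigcap_{\tau<t}V_\tau=V_t$.
For $\tau\downarrow t$, (K4) shows that every point of $V_t$ is a limit of points of the connected unbounded sets $V_\tau$.
Beurling's estimate then gives $h_\tau\to1$ on $V_t$, and the strong Markov property gives convergence everywhere.

{\em The upper bound on the risk.}
Suppose that $f$ is holomorphic on $\{h<b\}$, and let $0<b'<b$.
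Choose a cycle $\Gamma$ in $\{b'<h<b\}$ which winds once around each point of $K$, and not around any point of $\{h\ge b\}$. Then
\[
\int f\,d\nu=\frac1{2\pi i}\oint_\Gamma f(z)g_\nu(z)\,dz
\]
for every signed measure $\nu$ on $K$.
By Dini's theorem there are $\tau>t$ and $r'>0$ such that, from every point of $\Gamma$, Brownian motion hits $V_\tau$ before coming within $r'$ of $K$ with probability at least $b'$.

Fix $t'\in(t,\tau)$.
By (K2), if $\delta$ is small and $n$ is large, then $V_\tau\subset V(\mu_{\bf D},t',r_0)$ whenever $W_1(\mu_{\bf D},\mu)\le\delta$.
Let $\nu=\nu_1-\nu_2$ be admissible for $\omega_n(\{f\};\mu_{\bf D},t',r_0)$.
Then $|g_\nu|\le1/n$ on $V_\tau$, and $|g_\nu|\le2/r'$ at distance $r'$ from $K$.
The two constants theorem gives $|g_\nu|\le Cn^{-b'}$ on $\Gamma$.
By Theorem~\ref{thm:universal}(i), $\int f\,d\widehat\mu$ has risk $O(n^{-b'})$, uniformly over these ${\bf D}$.

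{\em The lower bound on the risk.}
For $x,y\in K$, a small multiple of $(\delta_x-\delta_y)/n$ is always the difference of an admissible pair.
Since $f$ is not constant, Theorem~\ref{thm:universal}(ii) gives $b(f)\le1$.

Now let $0<b<b(f)$, and let $\tau<t'<t$ with $\tau$ close to $t$.
For each fixed $r$ and large $n$ we have $V(\mu,t',r)\subset V_\tau$, by (K2).
Theorem~\ref{thm:universal}(ii), the maximum principle and scaling show that
\[
\Big|\int f\,d\nu\Big|\le Cn^{-b}\max\Big\{|\nu|(K),\ n\sup_{\partial V_\tau}|g_\nu|\Big\}
\]
for all large $n$, and all finitely supported real measures $\nu$ on $K$ of total mass zero.
Embed these measures in $\ell^1(K)\oplus C(\partial V_\tau)$ by $\nu\mapsto(\nu,ng_\nu)$, and apply the Hahn--Banach theorem.
We obtain a complex measure $\pi_n$ on $\partial V_\tau$ of total variation at most $Cn^{1-b}$, and a constant $d_n$, such that
\[
f_n(x)=d_n+\frac12\int\frac{d\pi_n(z)}{z-x}+\frac12\int\frac{d\bar\pi_n(z)}{\bar z-x}
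\]
satisfies $|f-f_n|\le Cn^{-b}$ on $K$.

The function $f_n$ is holomorphic outside $V_\tau$.
For each $b_1<1$ it is $O(n^{1-b})$ on the compact set $\{h_\tau\le b_1\}$.
On this set the two constants theorem gives
\[
|f_{2n}-f_n|\le Cn^{-b+h_\tau/b_1}.
\]
Summing over $n=2^j$ shows that $f$ extends holomorphically to $\{h_\tau<bb_1\}$.
These sets are connected and contain $K$, so the extensions agree.
They increase to $\{h<b(f)\}$ as $b\uparrow b(f)$, $b_1\uparrow1$ and $\tau\uparrow t$. This completes the proof.

\subsection{The proof of Corollary~\ref{cor:stacking}}
The domain $\{h<b\}$ is connected and simply connected, so $\log(1+\rho x)$ extends to it if and only if it omits $-1/\rho$.
The exponent is therefore $h(-1/\rho)$.
If $-1/\rho\in V_t$, this equals $1$.
Otherwise (K4) shows that the segment from $-1/\rho$ to $0$ avoids $V_t$, and so $h(-1/\rho)<1$.

For the $L_1\times L_2$ stacking, (\ref{kappadef}) reads
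\[
\kappa_\mu(-1/\rho)=\beta+\rho\sqrt{(S+cL_1)(S+L_2)},\qquad S=c\int\big((1+\rho x)^{-2}-1\big)d\mu(x)<0,
\]
where $\beta$ does not depend on the stacking.
The product under the root is $S^2+S(cL_1+L_2)+cL$, which is strictly decreasing in $cL_1+L_2$.
Since $cL_1\cdot L_2$ is fixed, this sum is least for the most square stacking.

Finally, averaging can always use a single observation, so its exponents are at least those for $L=1$.
Conversely, $1-\TV(P^{\otimes L},P'^{\otimes L})\ge(1-\TV(P,P'))^L$ for any two laws $P,P'$.
The bound (\ref{lecam}) for a single observation therefore holds for averaging, with $c_*^L$ in place of $c_*$.
The lower bound in Theorem~\ref{thm:exponent} then follows as before.

\end{document}
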